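# A Complexity Trichotomy for Joint Routing and Scheduling in Interference-Free Millimeter-Wave Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum throughput fair scheduling in an interference-free millimeter-wave backhaul network is known to be easy for full-duplex radios, NP-hard for half-duplex radios, and easy again for uniform orthogonal half-duplex networks. This paper classifies the downlink problem for every catalog of radios. A radio may be any downward closed constraint on the numbers of streams received and transmitted, and any base station may use any radio of the catalog. Under maximum spatial multiplexing there are three cases. The problem is polynomial, or the max-min throughput is NP-hard to compute but has a polynomial-time approximation scheme, or it is NP-hard to approximate within some constant. An explicit test identifies the first case, and an integer invariant of the catalog separates the other two. In particular, uniform orthogonal networks form the only tractable half-duplex catalogs unless P = NP. A mixture of full-duplex and half-duplex radios with $R\ge2$ RF chains each is NP-hard, and unless P = NP it has an approximation scheme exactly when $R$ is even. Under realistic spatial multiplexing the middle case disappears.

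## I. Introduction

Millimeter-wave (mmWave) cellular networks need more base stations (BSs) than an operator can afford to connect by fiber. In a self-backhauled network a few *macro BSs* have fiber, and the *relay BSs* are reached over one or more wireless hops. Narrow beams keep interference low. The main restriction on a schedule then comes from the radios: how many radio frequency (RF) chains they have, and how these can be divided between reception and transmission.

Yuan, Lin, Widmer and Hollick [1] formulated the maximum throughput fair scheduling (MTFS) problem for such networks. In the absence of interference they showed that it is polynomial for full-duplex radios and NP-hard for half-duplex radios. They also found a polynomial half-duplex case, the *uniform orthogonal* networks. There, all relay BSs have the same number of RF chains, each macro BS has a multiple of that number, and every link offers maximum spatial multiplexing.

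These results do not tell an operator whether its own hardware can be scheduled optimally. The hardness proof chooses the RF chain numbers according to a Boolean formula. It does not cover a fixed list of products, a network in which only some BSs are full-duplex, or radios that switch direction in groups of RF chains.

We answer the question for every list of radios whose constraints depend only on the numbers of received and transmitted streams, assuming no interference. Under maximum spatial multiplexing, two explicit families of lists are polynomial and all others are NP-hard (Theorem 1). For each hard list, we give either an approximation scheme for the max-min throughput or a proof that none exists unless P = NP. The boundary is delicate. Mixing full-duplex and half-duplex radios with four RF chains each allows any accuracy in polynomial time, while the same mixture with three or five RF chains does not.

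§II reviews earlier work and §III fixes the model. §IV states the classification. §V gives the optimal algorithms, §VI the hardness results and §VII the approximation scheme. §VIII concludes. The longer proofs are in the Appendix.

## II. Related Work

Matching-based link scheduling goes back to Hajek and Sasaki [2]. Ezzeldin *et al.* [3] compute optimal half-duplex schedules when each node has one beam. Gómez-Cuba and Zorzi [4] formulate half-duplex scheduling with several beams as a directed bipartite subgraph problem and treat it by integer programming. Full-duplex backhaul is studied in [5], [6]. The closest work is [1]. Its three complexity results for interference-free networks are special cases of our classification.

Degree constraints in undirected graphs were classified by Lovász [7] and Cornuéjols [8]. Feder [9] showed that Boolean constraints that are not delta-matroids can be used to copy variables. Our result for realistic spatial multiplexing follows this pattern. It does not carry over to maximum spatial multiplexing, where a link cannot be limited to one stream. This is why further tractable cases and an intermediate class appear.

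Our approximation scheme builds on Edmonds' blossom algorithm [10]. Blossoms that may be covered internally occur in the packing theorem of Cornuéjols, Hartvigsen and Pulleyblank [11] and in Pap's work on weighted 2-matchings with restricted odd cycles [12]. The latter is the nearest algorithmic precedent. Ignoring large odd sets is a standard approximation device; see, e.g., [13]. The new ingredient is Lemma 6, which makes the dual bound valid for general radios. Theorem 5 is related to the hardness of mixed-integer network problems [14]. Lemma 5 uses a convex program in the style of Eisenberg and Gale [15].

## III. System Model

A network is a directed graph without loops or parallel links. Its nodes are macro BSs, which have no incoming links, and relay BSs. We assume the no interference (NI) model of [1] throughout.

### A. Radios and Catalogs

**Definition 1 (Radio).** A *radio* is a finite nonempty set $J\subset\mathbb Z_+^2$ that is closed under decreasing a coordinate. A node with radio $J$ can receive $i$ streams while transmitting $j$ streams exactly when $(i,j)\in J$. A *catalog* is a set of radios.

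We write $a(J)$ and $b(J)$ for the largest $i$ and the largest $j$ in $J$. The radios of [1] are

$$\mathrm{FD}_r=\{(i,j):i+j\le r\},\qquad \mathrm{HD}_r=\{(i,j)\in \mathrm{FD}_r: ij=0\}.$$

A product intended only for macro BSs is modeled by $\mathrm{TX}_r=\{(0,j):j\le r\}$.

The catalog is fixed. An instance assigns any radio of the catalog to each BS, macro or relay, and lists its pairs explicitly. To avoid trivialities, some radio has $a>0$ and some radio has $b>0$.

### B. Spatial Multiplexing Models

Under MAX-SU-SM, every stream of a link $l$ has the same capacity $c_l$, and only the radios limit the number of streams. A *slot* is a vector $x$ of nonnegative integers, one per link, whose incoming and outgoing sums at each node form a pair of that node's radio.

Under REAL-SU-SM, each link has its own number of streams, with individual capacities. A slot is a set of streams that respects the radios. MAX-SU-SM is a special case.

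### C. Optimization Goal

A unit time schedule is a convex combination of slots. The throughput of a relay BS is the data it receives minus the data it transmits. The *max-min throughput* $\theta^*$ is the largest throughput that all relay BSs can have simultaneously. MTFS asks for a schedule that attains $\theta^*$ and, subject to this, maximizes the total throughput.

Our optimal algorithms solve the full problem. Our hardness and approximation results concern $\theta^*$ alone. A polynomial-time approximation scheme (PTAS) finds, for each fixed $\varepsilon>0$, a schedule that gives every relay BS at least $(1-\varepsilon)\theta^*$. We call $\theta^*$ *hard to approximate* if, for some $\varepsilon>0$ depending on the catalog, estimating it within a factor $1-\varepsilon$ is NP-hard.

## IV. Classification of Radio Catalogs

For $\max(a,b)\le r\le a+b$, consider the possibly degenerate pentagon

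$$\Pi(a,b,r)=\{(i,j)\in\mathbb R_+^2: i\le a,\ j\le b,\ i+j\le r\}.$$

**Definition 2 (Aligned Radio).** Let $g$ be a positive integer. A radio $J$ is *$g$-aligned* if its convex hull is a pentagon $\Pi(a,b,r)$ with $a,b,r$ divisible by $g$, and $J$ contains all points of $g\mathbb Z^2$ in that pentagon.

**Definition 3 (Cell).** Let $J$ be $g$-aligned. Let $o\in g\mathbb Z^2$ be such that $o+(g,0)$ and $o+(0,g)$ both lie on the side $i+j=r$ of the pentagon. The *cell* with corner $o$ is

$$Q=\{(i,j)\in\mathbb Z_+^2:o+(i,j)\in J\}.$$

It is *closed* if $(1,1)\notin Q$, and *open* if $g$ is even and $(g/2,g/2)\in Q$.

A cell contains $(g,0)$ and $(0,g)$, and all its points satisfy $i+j\le g$. It describes how one group of $g$ RF chains can be divided between the two directions. A cell may be neither open nor closed.

**Definition 4 (Granularity).** A *fragment* is an acyclic network over the catalog in which some links, called *terminals*, have only one end. A terminal is an *input* if it enters a node and an *output* otherwise. Under MAX-SU-SM, consider all fragments with exactly one terminal and all vertices of the convex hulls of their slots. The *granularity* of the catalog is the least positive value that the terminal takes at such a vertex.

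**Theorem 1.** *Assume the NI and MAX-SU-SM models.*

1. *Suppose that for some $g$ all radios of the catalog are $g$-aligned, and either all cells are closed or all cells are open. Then MTFS is solvable in polynomial time.*
2. *Suppose that the condition in 1) fails, but all radios are aligned with the granularity. Then computing $\theta^*$ is NP-hard, and there is a PTAS.*
3. *In all remaining cases, $\theta^*$ is hard to approximate.*

*Proof.* Part 1 follows from Theorem 3, part 2 from Theorems 5 and 6, and part 3 from Theorem 4. ∎

**Theorem 2.** *Assume the NI and REAL-SU-SM models. If all radios are $1$-aligned, MTFS is solvable in polynomial time. Otherwise $\theta^*$ is hard to approximate.*

*Proof.* Apply Theorems 3 and 4. ∎

For the radios of [1], the three cases can be listed explicitly.

**Corollary 1.** *Let the catalog consist of $\mathrm{HD}_r$ for $r\in H$, $\mathrm{FD}_r$ for $r\in F$, and $\mathrm{TX}_r$ for $r\in T$. Count $\mathrm{HD}_1=\mathrm{FD}_1$ as full-duplex, so that $1\notin H$. Under the NI and MAX-SU-SM models, the complexity is as follows.*

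| Catalog | Complexity |
|---|---|
| $H=\emptyset$ | polynomial |
| $H=\{R\}$, $F=\emptyset$, $T\subset R\mathbb Z$ | polynomial |
| $H=\{R\}$, $R$ even, $F\ne\emptyset$, $F\cup T\subset R\mathbb Z$ | NP-hard, with a PTAS |
| every other case | hard to approximate |

*Proof.* See Appendix H. ∎

The second row is the uniform orthogonal case. Theorem 1 also gives new tractable designs. The radio $\mathrm{HD}_R$ can be mixed with full-duplex radios that have $R$ dedicated receive chains and $R$ dedicated transmit chains, because these have no cells. The radio $\mathrm{FD}_4$ can be mixed with a radio made of two independent $\mathrm{HD}_2$ modules, because all cells are open for $g=4$. In contrast, mixing $\mathrm{FD}_4$ with a single $\mathrm{HD}_2$ module is NP-hard.

## V. Optimal Scheduling When All Cells Are Closed or All Are Open

### A. Reduction to a Single Slot

Give each link a positive weight $w_l$ per stream. Under REAL-SU-SM, each stream has its own weight. As in the schedule-oriented optimization of [1], it suffices to find heavy slots.

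**Lemma 1.** *If a maximum weight slot can be found in polynomial time, MTFS is solvable in polynomial time. If the maximum weight slot problem has a PTAS, so does the max-min throughput.*

*Proof.* See Appendix A. ∎

### B. The Expanded Graph

Let all radios be $g$-aligned. Replace a node with radio $J$ and pentagon $\Pi(a,b,r)$ by three *parts*: a receiver with $r-b$ chains, a transmitter with $r-a$ chains, and a *core* with the radio

$$J^\circ=\{(i,j)\in\mathbb Z_+^2:(i+r-b,\ j+r-a)\in J\}.$$

Replace each link $(u,v)$ by links of the same weight from the transmitter and core of $u$ to the receiver and core of $v$.

The set $J$ is downward closed and contains $(r-b,b)$ and $(a,r-a)$. Hence it consists exactly of the sums of a point of $J^\circ$ and an integer point of $[0,r-b]\times[0,r-a]$. Slots of the two networks therefore convert into each other without changing the weight.

The three parts have *sizes* $(r-b)/g$, $(r-a)/g$ and $(a+b-r)/g$. Parts of size zero are deleted. The *expanded graph* $X$ has $n_v$ copies of each part $v$ of size $n_v$. For every link $l=(u,v)$, it joins each copy of $u$ to each copy of $v$ by an edge $e$ of weight $\omega_e=gw_l$. Two facts follow from the construction.

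- **(E1)** A matching of $X$ gives a slot of the same weight, with $g$ streams for each matched edge. Every slot with values divisible by $g$ arises in this way.
- **(E2)** A slot $x$ gives a fractional matching of the same weight, namely $\hat x_e=x_l/(gn_un_v)$.

**Theorem 3.** *MTFS is solvable in polynomial time under MAX-SU-SM if the condition of Theorem 1, part 1, holds. It is solvable in polynomial time under REAL-SU-SM if all radios are $1$-aligned.*

*Proof.* See Appendix B. ∎

## VI. Complexity Results for All Other Catalogs

In this section and the next, $g$ denotes the granularity. Under REAL-SU-SM we put $g=1$ and allow single-stream links in addition to the links of MAX-SU-SM.

### A. Gadgets

**Definition 5 (Gadget).** A *gadget* is a fragment with positive rational weights on all links, including the terminals. Its *states* are its maximum weight slots. Its *patterns* are the restrictions of its states to the terminals.

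We use two operations.

*Selection.* Adding a sufficiently small multiple of a rational linear function to the weights keeps exactly the states that maximize this function. In particular, any vertex of the convex hull of the states can be made the only state.

*Joining.* Take several gadgets, identify some outputs with inputs, and add the weights of identified links. Bare nodes with zero weights may be included if each of their links is joined to a gadget. If some slot restricts to a state of every gadget, then these slots are exactly the states of the result.

**Lemma 2.** *The number $g$ divides $a(J)$ and $b(J)$ for every radio $J$. For each $k\ge1$ there is a gadget $T_k$, called a sink, whose patterns are all assignments to $k$ inputs with sum $g$. There is likewise a source $S_k$ with $k$ outputs. In both gadgets the nonterminal links have fixed values.*

*Proof.* See Appendix C. ∎

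Sinks and sources give the following gadgets.

- A *junction* joins one output of $S_{q+1}$ to one input of $T_{p+1}$. Its $p$ inputs and $q$ outputs have equal sums, which are at most $g$.
- A *wire* is a junction with $p=q=1$. To *pin* a wire to $g$, join it to $S_1$ or $T_1$.
- A *cap* joins one input of $T_2$ to a bare transmitting node, or one output of $S_2$ to a bare receiving node. Its terminal can take any value in $\{0,\dots,g\}$.
- A *wired node* is a bare node with a wire on each link.

A wire has no directed path from its input to its output. All further joins are made through fresh wires, so they create neither directed cycles nor parallel links. In sinks, sources, junctions and caps, the state is an affine function of the pattern.

**Lemma 3.** *Suppose all patterns of a gadget have entries at most $g$. Then every terminal has value $0$ or $g$ at every vertex of the convex hull of its states.*

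*Proof.* For $g=1$ there is nothing to prove. Otherwise, select the vertex and cap all terminals but one. The resulting gadget has a unique state, which is a vertex of the convex hull of its slots. By Definition 4, the remaining terminal is not strictly between $0$ and $g$. ∎

A *fan* is a gadget whose terminals are all outputs and whose two patterns are $(0,\dots,0)$ and $(g,\dots,g)$.

**Lemma 4.**

1. *If some radio is not $g$-aligned, there is a fan with any number $d\ge3$ of outputs.*
2. *If a cell of a $g$-aligned radio is not open, its only points with $i+j=g$ are $(g,0)$ and $(0,g)$.*

*Proof.* See Appendix C. ∎

### B. From Weights to Throughput

Hardness for a single slot does not by itself imply hardness of $\theta^*$, because a schedule may mix slots and reroute traffic. The next lemma closes this gap.

**Lemma 5.** *Consider an acyclic network with positive rational weights $w$ and maximum slot weight $W^*$. Let $\bar x\ge0$ be a nonzero rational vector on its links, and let $\eta>0$ be rational. In polynomial time one can choose a subnetwork, its macro BSs and its capacities so that*

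$$\theta^*\le(1+\eta)\frac{W^*}{w\cdot\bar x},$$

*and so that $\theta^*\ge1-\eta$ whenever $\bar x$ is a convex combination of slots.*

*Proof.* See Appendix D. ∎

Both reductions below start from 3-coloring. Averaging over cyclic shifts of the colors produces a vector $\bar x$ that can be written down without knowing a coloring.

**Theorem 4.** *Under either multiplexing model, if some radio is not $g$-aligned, then $\theta^*$ is hard to approximate.*

*Proof.* See Appendix E. ∎

**Theorem 5.** *Assume MAX-SU-SM. If all radios are $g$-aligned, some cell is not closed, and some cell is not open, then computing $\theta^*$ is NP-hard.*

*Proof.* See Appendix F. ∎

## VII. Approximation Scheme Based on Small Blossoms

Assume MAX-SU-SM, and let all radios be aligned with the granularity $g$. We work with the parts and the expanded graph $X$ of §V-B. A *local slot* of a set $B$ of parts assigns stream numbers to the links with an end in $B$, subject only to the radios in $B$.

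**Lemma 6.** *Every local slot of $B$ is a convex combination of local slots in which each link with exactly one end in $B$ carries a multiple of $g$.*

*Proof.* Simulate each part by a wired node with the original radio and some pinned wires. For a core, pin $r-b$ incoming and $r-a$ outgoing streams. For a receiver, use no outputs and pin $a+b-r$ incoming streams. Treat a transmitter symmetrically. Simulate each link by sufficiently many parallel wires.

Summing over parallel wires maps the states of this gadget linearly onto the local slots. Every vertex of the convex hull of the local slots is thus the image of a vertex of the convex hull of the states. Now apply Lemma 3. ∎

So, after taking convex combinations, a set of parts is either isolated or uses at least one full group of $g$ streams on its boundary. The second alternative is Edmonds' blossom constraint. For small sets, the first can be handled by enumeration.

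A vertex set $B$ of $X$ is *whole* if it contains all copies of each part that it meets. For such a set, let $\pi(B)$ be the maximum weight of a slot that uses only links inside $B$. For a single vertex, put $\pi=0$.

The algorithm keeps a number $y_u$ for each vertex and a laminar family $\mathcal L$ of vertex sets with numbers $z_B>0$. A *block* is a single vertex or a member of $\mathcal L$. Let $\partial B$ be the set of edges leaving $B$. For an edge $e=uv$ and a vertex set $A$, define

$$\sigma_e=y_u+y_v-\sum_{B\in\mathcal L:\,e\in\partial B}z_B-\omega_e,\qquad \Phi(A)=\sum_{u\in A}y_u-\sum_{B\in\mathcal L:\,B\subseteq A}z_B .$$

Fix an integer $k\ge3$. Let $X$ have $n$ vertices and largest edge weight $\omega_{\max}$, and put $\delta=\omega_{\max}/(kn)$. An edge is *tight* if $\sigma_e<2\delta$. If $X$ has no edges, the empty slot is optimal.

We use the Gallai–Edmonds theorem [16]. In any graph, let $D$ be the set of vertices missed by some maximum matching, and let $Y$ be the set of their neighbors outside $D$. Each component of $D$ is *factor-critical*: deleting any one vertex leaves a graph with a perfect matching. Moreover, $Y$ can be matched into distinct components of $D$, and the vertices outside $D\cup Y$ have a perfect matching.

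**Algorithm 1: Compute a nearly maximum weight slot.**

1. Set $y_u=\omega_{\max}$ for all $u$, and $\mathcal L=\emptyset$.
2. Shrink the maximal blocks and keep the tight edges. Compute $D$ and $Y$ in this graph. Regard each component $K$ of $D$ as a vertex set of $X$. Call it *settled* if $|K|>k$ or $\Phi(K)<\pi(K)+\delta$.
3. If the unsettled components can be matched to distinct blocks of $Y$, go to Step 6.
4. Find the smallest family $\mathcal K$ of unsettled components that maximizes $|\mathcal K|-|N(\mathcal K)|$, where $N(\mathcal K)\subseteq Y$ is its neighborhood.
5. For each $K\in\mathcal K$, lower $y_u$ by $\delta$ if $K=\{u\}$. Otherwise raise $z_K$ by $\delta$, adding $K$ to $\mathcal L$ if it is new. For each block of $N(\mathcal K)$, make the opposite change, and delete the set from $\mathcal L$ if its $z$ becomes zero. Go to Step 2.
6. Match all of $Y$ to distinct components, including all unsettled ones. In each unmatched component with $|K|\le k$, use a slot of weight $\pi(K)$. In each larger unmatched component, leave out a vertex $u$ that minimizes $\ell_u=y_u-\sum_{B\ni u}z_B$. Extend the matching to all remaining vertices by unshrinking the blocks, and return the combined slot.

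**Theorem 6.** *Assume MAX-SU-SM, and let all radios be aligned with the granularity. For fixed $k$, Algorithm 1 runs in polynomial time and returns a slot of at least $1-2/k$ times the maximum weight. Consequently the max-min throughput has a PTAS.*

*Proof.* See Appendix G. ∎

## VIII. Conclusion

We classified interference-free downlink scheduling for all radios that constrain only the numbers of received and transmitted streams. Under maximum spatial multiplexing, optimal scheduling is polynomial when all radios allocate RF chains in groups of a common size, and the groups are either never split or can always be halved. Every other catalog is NP-hard, and its granularity decides whether a PTAS exists.

The test for polynomial solvability is explicit. The granularity, however, is defined as a minimum over infinitely many fragments. Corollary 1 resolves the resulting condition for full-duplex and half-duplex radios, but we give no procedure for computing the granularity of an arbitrary catalog. Radios whose constraints depend on which neighbor is served are outside our model.

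## Appendix

### A. Proof of Lemma 1

The duals of the two linear programs for MTFS are separated by a maximum weight slot computation, exactly as in [1, Theorem 1]. Streams of nonpositive weight can be dropped because radios are downward closed. The first claim follows by the ellipsoid method [17].

The second claim uses approximate separation [18]. Let $p$ range over the probability vectors on the relay BSs, with $p=0$ at macro BSs. By duality,

$$\theta^*=\min_p\max_{x\text{ slot}}\sum_{l=(u,v)}c_l(p_v-p_u)x_l .$$

For a trial value $q$, run the ellipsoid method on the system stating that all slots have weight at most $q$. At each point $p$, compute a $\rho$-approximate slot and use it as a cut if its weight exceeds $q$. If its weight is at most $q$, then $\theta^*\le q/\rho$. If this never happens, we obtain polynomially many slots that make the system infeasible. The linear program restricted to these slots has value greater than $q$.

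The number $\theta^*$ is rational of polynomial encoding length. Bisection on $q$ therefore gives a schedule of value at least $(\rho-\varepsilon)\theta^*$ in polynomial time. ∎

### B. Proof of Theorem 3

By Lemma 1 it suffices to find a maximum weight slot. Take a point of a radio's pentagon and round both coordinates up to multiples of $g$. The result lies in the pentagon, and hence in the radio, unless the point is $o+(i,j)$ for a cell corner $o$ and $0<i,j<g$.

*All cells closed.* The exception cannot occur for a point of the radio. Take an optimal slot, round up the incoming and outgoing sums at every node, and use the results as separate upper bounds. This defines a transportation problem whose bounds are multiples of $g$. It has an optimal solution divisible by $g$, and that solution is a slot. By (E1), a maximum weight matching of $X$ is optimal.

*All cells open.* If there are no cells, the previous case applies, so we may assume that $g$ is even. The observation above shows that each radio contains every point of $(g/2)\mathbb Z^2$ in its pentagon. The graph $X$ has a half-integral maximum weight fractional matching, which can be found in polynomial time [16]. Multiplying it by $g$ gives a slot, and this slot is optimal by (E2).

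*REAL-SU-SM.* Create the copies of §V-B with $g=1$. For each stream $e=(u,v)$, add two adjacent vertices $e_u$ and $e_v$. Join $e_u$ to the transmitter and core copies of $u$, and join $e_v$ to the receiver and core copies of $v$. Give all these edges the weight of $e$. This is Tutte's reduction, as used in [1]. In a maximum weight matching, a stream contributes twice its weight if both new vertices are matched to copies, and its weight otherwise. The streams of the first kind form a maximum weight slot. ∎

### C. Proofs of Lemmas 2 and 4

*Proof of Lemma 2.* Take a fragment and a vertex that attain the granularity, and delete the links of value zero. Choose rational weights for which this vertex is the unique optimum. All weights are positive, since otherwise lowering one coordinate would give another optimum. This is a gadget with one state and terminal value $g$. Under REAL-SU-SM, use instead a node with one single-stream terminal.

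By symmetry, assume the terminal is an output. Take a radio with $a>0$ and put $j=\lceil a/g\rceil-1$. Give a node with this radio $k+j$ inputs of weight one, and join $j$ of them to copies of the gadget. The patterns are the assignments to the other $k$ inputs with sum $a-jg\in(0,g]$. For $k=1$ the state is unique, so the minimality of $g$ gives $a-jg=g$. This constructs $T_k$ and shows that $g$ divides $a$. Repeating the argument with $T_1$ and a transmitting node gives $S_k$ and shows that $g$ divides $b$. ∎

*Proof of Lemma 4, part 1.* Consider a wired node with radio $J$, $p$ inputs and $q$ outputs. Its states map linearly onto $J\cap([0,pg]\times[0,qg])$. Lemma 3 gives:

$$\text{for all }p,q\ge0,\text{ the convex hull of }J\cap([0,pg]\times[0,qg])\text{ has its vertices in }g\mathbb Z^2.\tag{1}$$

In particular, $J$ and $J\cap g\mathbb Z^2$ have the same convex hull. List the maximal points of $J\cap g\mathbb Z^2$ by increasing first coordinate. If consecutive points always differ by $(g,-g)$, then $J$ is $g$-aligned. Otherwise two consecutive points are $(s,t+\beta g)$ and $(s+\alpha g,t)$, with positive integers $\alpha,\beta$ and $\alpha+\beta\ge3$.

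Then $(s+g,t+g)\notin J$. By (1), every point of $J$ in $[0,s+g]\times[0,t+g]$ has coordinate sum at most $s+t+g$. Now let $(s+i,t+j)\in J$ with $i,j>0$. Downward closure gives $\min(i,g)+\min(j,g)\le g$, and hence $i+j\le g$. It follows that $i/\alpha+j/\beta<g$.

Pin $s$ incoming and $t$ outgoing streams of a wired node, and leave $\alpha$ inputs and $\beta$ outputs free. Let their sums be $i\le\alpha g$ and $j\le\beta g$. Select the states that maximize $i/\alpha+j/\beta$. Exactly two patterns remain: all inputs are $g$ and all outputs are $0$, or the reverse. Join each input to its own $S_2$. This turns an input of value $x$ into an output of value $g-x$, and gives a fan with $\alpha+\beta$ outputs. Capping the surplus outputs gives a fan with three.

To enlarge a fan, join one of its outputs and one output of a new three-output fan to a $T_2$. The two fans then take opposite values. Connect the new fan to another three-output fan in the same way, and cap its last output. The result is a fan with one more output than the original.

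*Part 2.* Suppose the cell $Q$ is not open and contains $(x,g-x)$ with $0<x<g$. Then $x\neq g/2$. By symmetry between inputs and outputs, assume $x>g/2$.

Pin a wired node at the corner of $Q$, and give it two further inputs and one further output. Join this output to one of these inputs. If the joined link carries $t$ and the remaining input carries $u$, the constraint is $(t+u,t)\in Q$. Select the states with $2t+u=g$, and among them those with the largest $t$. Then $t\ge g-x>0$, and $t<g/2$ because $Q$ is not open. So $0<u<g$ in every state, contrary to Lemma 3. ∎

### D. Proof of Lemma 5

Delete the links with $\bar x_l=0$ and the isolated nodes. Make the nodes without incoming links macro BSs, and let the other $m$ nodes be relay BSs. Put $\mu_l=w_l\bar x_l$ and $M=w\cdot\bar x$. For potentials $p$ that vanish at macro BSs, write $\Delta_lp=p_v-p_u$ for $l=(u,v)$, and consider

$$f(p)=\sum_l\mu_l\log\Delta_lp-\sum_vp_v .$$

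The domain $\{p:\Delta_lp>0\text{ for all }l\}$ is nonempty because the network is acyclic. On it, all relay potentials are positive. The function $f$ is concave and tends to $-\infty$ at the boundary and at infinity, so it has a maximizer $p^*$.

For any $p$ in the domain, define capacities $c_l=w_l/\Delta_lp$, and let $h_v(x)$ be the throughput of $v$ under a link vector $x$. Then

$$\frac{\partial f}{\partial p_v}=h_v(\bar x)-1,\qquad \sum_vp_vh_v(x)=w\cdot x.\tag{2}$$

At $p^*$, the numbers $c_l\bar x_l$ form an acyclic flow that delivers one unit to each relay BS. Each is therefore at most $m$. Hence $\Delta_lp^*\ge\mu_l/m$, and (2) gives $\sum_vp^*_v=M$.

Thus $p^*$ lies well inside the polytope $\{p:\Delta_lp\ge\mu_l/(2m),\ \sum_vp_v\le2M\}$. On this polytope the first and second derivatives of $f$ have bounds of polynomial encoding length. The second derivative in direction $d$ is

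$$-\sum_l\mu_l\Big(\frac{\Delta_ld}{\Delta_lp}\Big)^2\le-\frac{\min_l\mu_l}{4M^2m^2}\,\|d\|_\infty^2,$$

because every relay BS is reached from a macro BS by at most $m$ links. The ellipsoid method [17] therefore finds in polynomial time a rational $p$ with $|h_v(\bar x)-1|\le\eta$ for all relay BSs. Use the capacities defined by this $p$.

If $\bar x$ is a convex combination of slots, it is a schedule, and $\theta^*\ge1-\eta$. In all cases, (2) gives $\theta^*\sum_vp_v\le W^*$ and $M\le(1+\eta)\sum_vp_v$. Together these prove the upper bound. ∎

### E. Proof of Theorem 4

There is $\varepsilon_0>0$ such that it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic [19], building on [20]. Given a 5-regular graph with edge set $E$, build the following network.

- For each vertex $v$ and color $\kappa$, take a fan $F_{v,\kappa}$ with six outputs.
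- For each vertex $v$, join one output of each of its three fans to a $T_3$.
- For each edge $uv$ and color $\kappa$, join an output of $F_{u,\kappa}$, an output of $F_{v,\kappa}$ and a cap to a $T_3$.

Only finitely many kinds of gadgets occur, including the connecting wires, so we may scale their weights to fixed integers. The sum $W_0$ of their maximum weights is $O(|E|)$.

A slot of weight $W_0-d$ fails to be a state in at most $d$ gadgets. Assign each gadget to the vertex or edge for which it was built. If all gadgets of a vertex are in states, exactly one of its fans carries $g$, and this defines its color. Color the other vertices arbitrarily. An edge is properly colored whenever its own gadgets and those of its ends are in states. So at most $5d$ edges are monochromatic. In the negative case this gives $W^*\le(1-\varepsilon_1)W_0$ for a constant $\varepsilon_1>0$.

Fix one state for each of the two patterns of the fan. Define $\bar x$ on each fan by giving weight $1/3$ to the state with outputs $g$ and weight $2/3$ to the other. Give all terminals of the remaining gadgets the value $g/3$, and extend affinely inside them. Then $w\cdot\bar x=W_0$. If the graph has a proper coloring, its three cyclic shifts give three slots whose average is $\bar x$.

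Lemma 5 now yields $\theta^*\ge1-\eta$ in the positive case and $\theta^*\le(1+\eta)(1-\varepsilon_1)$ in the negative case. Taking $\eta=\varepsilon_1/4$ leaves a constant gap. ∎

### F. Proof of Theorem 5

Pinning a wired node at a cell corner and adding one input and one output gives a *cell gadget*, whose patterns are the points of the cell.

Take a cell that is not open and select the states with $i+j=g$. By Lemma 4, the patterns are $(g,0)$ and $(0,g)$. Two such gadgets in series form a *valve*, whose input and output are equal and lie in $\{0,g\}$.

Take also a cell $Q$ that is not closed. Let $\tau$ be the largest integer with $(\tau,\tau)\in Q$. Then $1\le\tau\le g/2$.

Given a graph with vertices $v_1,\dots,v_m$, build the following network.

- Take junctions $N_0,\dots,N_m$. Connect $N_{i-1}$ to $N_i$ by three *routes*, one for each color. The route of vertex $v_i$ and color $\kappa$ passes through one junction $G_{v_i,e,\kappa}$ for each edge $e$ at $v_i$.
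- Join the output of one cell gadget for $Q$ to $N_0$, and join $N_m$ to its input.
- For each edge $e=uv$ and color $\kappa$, take an $S_2$ and a $T_2$. Connect the source through valves to $G_{u,e,\kappa}$ and $G_{v,e,\kappa}$. Connect these two junctions through valves to the sink.

Consider a slot in which all gadgets are in states. Junctions and valves conserve streams, and the sources and sinks cancel. The input and output of the cell gadget thus have a common value $s\le\tau$.

Suppose $s>0$. Valves carry multiples of $g$, so the value along a route is constant modulo $g$. The three routes of each vertex sum to $s$ modulo $g$. One of them therefore carries a nonmultiple of $g$, and we give the vertex its color. Every junction on that route has a positive route input and total input at most $g$, so its incoming valve carries zero. For each edge and color, however, one of the two valves leaving the source carries $g$. Hence the coloring is proper.

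Conversely, given a proper coloring, send $\tau$ streams along the chosen routes. For each edge $e=uv$ and color $\kappa$, send $g$ streams through the junction of an end that does not have color $\kappa$. Fix an order of the ends of each edge. When both ends qualify, use the first end in one slot and the second end in another. With the three cyclic shifts, this gives six slots. Each route carries $\tau$ in two of them, and each valve carries $g$ in three. Fix one state for each pattern of the valve and for the pattern $(\tau,\tau)$ of the cell gadget. The average $\bar x$ is then independent of the coloring, and the same formula defines $\bar x$ for every graph.

Scale the weights so that a gadget that is not in a state loses more than the largest possible value of the cell gadget's output. Let $W_0$ be the sum of the maximum weights, which is polynomially bounded. Add one to the weight of that output. Then $w\cdot\bar x=W_0+\tau$, whereas $W^*\le W_0$ if the graph is not 3-colorable. Lemma 5 with $\eta=1/(4(W_0+\tau))$ separates the two cases. ∎

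### G. Proof of Theorem 6

The *children* of $B\in\mathcal L$ are the maximal blocks properly contained in it. Let $V$ be the vertex set of $X$.

*1) Invariants.* We show that the algorithm maintains the following.

- **(I1)** All $\sigma_e$ are nonnegative. All $y_u$ and $z_B$ are nonnegative multiples of $\delta$. Copies of the same part have equal $y$.
- **(I2)** Each $B\in\mathcal L$ is whole, has at most $k$ vertices, and satisfies $\Phi(B)\ge\pi(B)$.
- **(I3)** The children of each $B\in\mathcal L$, with the tight edges between them, form a factor-critical graph.

They hold initially. Let $u$ and $u'$ be copies of a part that lies outside all members of $\mathcal L$. Exchanging them is an automorphism of the shrunken graph, so it preserves $D$ and $Y$. If $u$ lies in a component of $D$ with several blocks, then $u'$ lies in $D$ and is adjacent to a neighbor of $u$ in that component. Every component is therefore whole or a single vertex, and $\pi(K)$ is defined in Step 2.

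The function $|\mathcal K|-|N(\mathcal K)|$ is supermodular, so its smallest maximizer is unique. It can be found by bipartite matching. Uniqueness implies that exchanging $u$ and $u'$ preserves $\mathcal K$ and $N(\mathcal K)$, so copies keep equal $y$.

In Step 5, a tight edge leaving a member of $\mathcal K$ ends in $N(\mathcal K)$, and its $\sigma_e$ is unchanged. No other tight edge loses anything, and a nontight edge loses at most $2\delta$. Edges inside a block or inside a member of $\mathcal K$ are unaffected. An unsettled component has $|K|\le k$ and $\Phi(K)\ge\pi(K)+\delta$, and it is factor-critical. For blocks of $N(\mathcal K)$, the value of $\Phi$ increases. This proves (I1)–(I3).

*2) Every slot has weight at most $\Phi(V)$.* For a block $A$ and an edge $e\in\partial A$ with end $u\in A$, put

$$\lambda^A_e=y_u-\sum_{B\in\mathcal L:\,u\in B\subseteq A}z_B .$$

For a local slot $x$ of the parts meeting $A$, with $\hat x$ as in (E2), define the affine function

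$$\Gamma_A(x)=\Phi(A)-\sum_{e\subseteq A}\omega_e\hat x_e-\sum_{e\in\partial A}\lambda_e^A\hat x_e .$$

We prove $\Gamma_A\ge0$ by induction. For a single vertex, $\Gamma_{\{u\}}=y_u(1-\hat x(\partial\{u\}))\ge0$. For $B\in\mathcal L$ with children $A_i$, expanding the definitions gives

$$\Gamma_B=\sum_i\Gamma_{A_i}+\sum_{e\text{ between children}}\sigma_e\hat x_e+z_B\big(\hat x(\partial B)-1\big).\tag{3}$$

The set $B$ is whole, so by Lemma 6 it suffices to consider local slots for which $\hat x(\partial B)$ is an integer. If this integer is positive, every term of (3) is nonnegative. If it is zero, the definition of $\Gamma_B$ and (I2) give $\Gamma_B\ge\Phi(B)-\pi(B)\ge0$.

Finally, for any slot $x$,

$$\Phi(V)-w\cdot x=\sum_{A\text{ maximal}}\Gamma_A(x)+\sum_{e\text{ between maximal blocks}}\sigma_e\hat x_e\ge0 .$$

*3) Running time.* If Step 3 fails, Hall's theorem gives $|\mathcal K|>|N(\mathcal K)|$. Step 5 then lowers $\Phi(V)$ by at least $\delta$. Since $\Phi(V)$ starts at $n\omega_{\max}$ and stays nonnegative, Step 5 runs at most $kn^2$ times. A whole set with at most $k$ vertices contains at most $k^2$ links, each carrying at most $kg$ streams. So $\pi$ is found by testing at most $(kg+1)^{k^2}$ vectors.

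*4) The returned slot.* In the bipartite graph between $Y$ and the components of $D$, one matching covers $Y$ and another covers the unsettled components. By the Mendelsohn–Dulmage theorem [16], a single matching covers both. Thus Step 6 can be carried out, and all unmatched components are settled.

Let $U$ be the set of vertices outside the small unmatched components. By the Gallai–Edmonds theorem and (I3), the matching extends along tight edges to all of $U$ except the vertices left out in Step 6. Each member of $\mathcal L$ inside $U$ has exactly one matching edge on its boundary, unless it contains a vertex that was left out, in which case it has none. Summing the definition of $\sigma_e$ over the matching shows that its weight is at least

$$\Phi(U)-\sum_{u\text{ left out}}\ell_u-|U|\delta .$$

All blocks have $\Phi\ge0$. In a large component $K$ we have $\sum_{v\in K}\ell_v\le\Phi(K)$, so the vertex left out satisfies $\ell_u\le\Phi(K)/k$. The sum of these losses is at most $\Phi(V)/k$.

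Each small unmatched component contributes $\pi(K)>\Phi(K)-\delta$. Such a component is whole, or is a single vertex with the empty slot. Its slot therefore combines with the slot that (E1) gives for the matching. The total weight is at least

$$(1-1/k)\,\Phi(V)-n\delta\ \ge\ (1-2/k)\,W^*,$$

where $W^*$ is the maximum slot weight. Here we used $W^*\le\Phi(V)$ and $n\delta=\omega_{\max}/k\le W^*/k$. Lemma 1 gives the PTAS. ∎

### H. Proof of Corollary 1

The first two rows satisfy Theorem 1, part 1, with closed cells and with $g=1$ and $g=R$, respectively.

For $R\ge2$, the radio $\mathrm{HD}_R$ is aligned only with $R$. By Theorem 4, $\theta^*$ is hard to approximate unless the granularity equals every element of $H$. By Lemma 2, the remaining catalogs have $H=\{R\}$, $F\ne\emptyset$ and $F\cup T\subset R\mathbb Z$. With $g=R$, each cell of a full-duplex radio is the full triangle $i+j\le R$.

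If $R$ is odd, this cell is not open and contains $(1,R-1)$. By Lemma 4, part 2, the granularity is not $R$. Hence $\theta^*$ is hard to approximate.

Let $R$ be even. The cell of $\mathrm{HD}_R$ is not open and the full-duplex cells are not closed, so the condition in part 1 fails. It remains to show that the granularity is $R$.

Let $x$ be a vertex of the convex hull of the slots of a fragment with one terminal. Fix each half-duplex node as a receiver or a transmitter, consistently with $x$. The real vectors that obey these roles and the RF chain numbers form a fractional $b$-matching polytope whose bounds are multiples of $R$. The terminal, like a slack variable, occurs in only one constraint. Each component of a basis is either a tree with one such variable, or a graph with exactly one cycle, which is odd, and no such variable. The values are multiples of $R$ in the first case and of $R/2$ in the second.

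All vertices of this polytope are therefore slots whose terminal value is divisible by $R$. The vector $x$ is a convex combination of them, so it is one of them. The granularity is thus at least $R$, and it divides $R$ by Lemma 2. Theorem 1, part 2, applies. ∎
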